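# The Implicit Bias of Hyperbolic Classification with Trained Prototypes: A Radial Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Riemannian gradient flow for multiclass classification in hyperbolic space with distance-to-prototype scores. For fixed prototypes, Li et al. recently proved a conditional radial dichotomy: persistent positive drift gives $r(t)=\frac12\log t+O(1)$, and persistent negative drift gives a return to a threshold radius. We remove the drift conditions and allow the prototypes to be trained. First, with fixed prototypes, persistent positive drift never occurs. If the prototypes are noncollinear, every embedding reaches its own prototype in a finite time, which we determine up to constant factors. Second, with trained prototypes and a loss such as cross-entropy, the classes converge to distinct ideal points if and only if, at some time, they lie in half-spaces with disjoint closures. We determine the radii of all such trajectories up to $O(1)$, for all class sizes and learning-rate ratios. The law $\frac12\log t$ holds below an explicit class-imbalance threshold. At the threshold it acquires a $\log\log t$ term, and above it the leading coefficient changes.

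## 1 Introduction

Gradient methods select particular solutions even without regularization. In Euclidean classification this **implicit bias** is well understood: the parameters diverge, and a margin problem determines their direction [2, 3].

Less is known about **hyperbolic representation learning** [4]. Trained embeddings tend to approach the ideal boundary and to group there by direction [5, 6]. Li, Kuno, Mukuta, Yang and Harada [1] call these effects *boundary saturation* and *near-boundary clustering*, and analyze them for an embedding that moves among fixed prototypes. Their radial dichotomy [1, Theorem 6.2] involves a drift coefficient $\mu$ that depends on the direction of the embedding. If the radius is large and $\mu$ stays above a positive constant forever, then $r(t)=\frac12\log t+O(1)$. If $\mu$ stays below a negative constant, the trajectory returns to a threshold radius.

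Both hypotheses concern the future of the trajectory, and the theorem does not say when they hold. Training the prototypes is left open in [1, Appendix A.2]. We therefore ask: *which trajectories escape to the boundary, and at what rate?*

Our main tool is that, in Klein coordinates, each attraction or repulsion acts along the straight line joining the two points. This gives a minimum principle for linear functions on each class, which is valid at all radii.

**Contributions.**

- For fixed prototypes, we show that the escaping alternative of the dichotomy never occurs. For noncollinear prototypes we strengthen the other alternative to arrival at the true prototype, from every initial point, with matching bounds on the arrival time (Theorem 6.1).
- For trained prototypes, we characterize the trajectories whose classes converge to distinct ideal points, and we prove a radial trichotomy for all of them (Theorem 6.2). The coefficient $\frac12$ changes when one class is large enough.
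- The limiting directions can be arbitrarily close to any prescribed configuration (Corollary 6.3).
- For slowly trained prototypes, we obtain $r(t)=\frac12\log t+O(1)$ from arbitrary initial embeddings. With $3\le C\le n+1$ classes in dimension $n$, this covers almost every choice of initial prototypes (Theorem 6.4).

## 2 Related Work

For **hyperbolic training dynamics**, the closest work is [1]. It remarks without proof that trajectories with finite prototypes are bounded. For prototypes fixed on the ideal boundary it proves escape, without a rate, by showing that the true-class Busemann function decreases. Theorem 6.1(a) is the analogue of that monotonicity for finite prototypes. Papamichalis [13] studies the stability of stochastic updates for one point against fixed anchors. Hirai and Sakabe [14] treat escaping gradient flows of convex functions on Hadamard manifolds, whereas our loss is not convex. Flo and Grossmann [7] observe that learned prototypes settle near the boundary.

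For **implicit bias**, we use the PERM losses of Wang and Scott [8], with an exponential-tail condition of the kind used in [2, 9]. Treating embeddings as free variables is the unconstrained features model [10]. Its Euclidean version relates gradient flow to a margin problem solved by a regular simplex [11], which class imbalance deforms [12]. The last step of our main proof adapts the method of Soudry et al. [2], who bound the residual from a logarithmic trajectory.

For **consensus dynamics**, the use of extremal coordinates as Lyapunov functions is classical [15, 16]. Our minimum principle is of this type.

## 3 Hyperbolic Space

Let $n\ge2$ and $\mathbb H^n=\{p=(p_0,\bar p):p_0^2-|\bar p|^2=1,\ p_0>0\}$. The distance satisfies $\cosh d(p,p')=p_0p_0'-\bar p\cdot\bar p'$. The origin is $o=(1,0)$ and the radius is $r(p)=d(o,p)$. Define

$$k(p)=\bar p/p_0,\qquad h(p)=1/p_0,\qquad f(p)=\log p_0,\qquad \nu=\operatorname{grad}f .$$

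The *Klein coordinate* $k$ maps $\mathbb H^n$ onto the open unit ball and maps geodesics to chords. The unit sphere is the ideal boundary. We have $|k|^2=|\nu|^2=1-h^2$ and $f=r+O(1)$. In particular, $f$ is 1-Lipschitz.

For two points $p,p'$ at distance $d$,

$$\cosh d=\frac{1-k\cdot k'}{hh'},\qquad 2(1-k\cdot k')=|k-k'|^2+h^2+h'^2.\tag{1}$$

If $d>0$, the unit vector at $p$ pointing away from $p'$ is $v=v(p,p')=\operatorname{grad}_pd=(p\cosh d-p')/\sinh d$. Differentiating $k$ and $f$ along it gives

$$Dk(v)=\frac{h}{h'\sinh d}\,(k-k'),\qquad \frac{h}{h'\sinh d}\ge\frac{h^2}{2},\tag{2}$$

$$1-\langle\nu,v\rangle=\frac{h/h'-e^{-d}}{\sinh d}\le 2e^{-d}\frac h{h'},\qquad |v-\nu|^2=2(1-\langle\nu,v\rangle)-h^2.\tag{3}$$

The inequality in (2) follows from (1), and the one in (3) from $h/h'\le e^d$. The latter inequality also holds when $p=p'$ and $v$ is any vector with $|v|\le1$. We always evaluate $\nu$ at the base point of the vector it is compared with.

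## 4 Hyperbolic Multiclass Loss

### 4.1 Classification Setup

There are $C\ge2$ prototypes $\mathbf W=(w_1,\dots,w_C)$ and $N$ embeddings $x_i$ with labels $y_i$, all in $\mathbb H^n$. Let $I_y=\{i:y_i=y\}$ and $N_y=|I_y|\ge1$. The *members* of class $y$ are $w_y$ and the $x_i$ with $i\in I_y$. Subscripts $i,j$ refer to embeddings and $y,c$ to prototypes, so $k_i=k(x_i)$ and $h_y=h(w_y)$. Put

$$d_i=d(x_i,w_{y_i}),\qquad m_{ic}=d(x_i,w_c)-d_i,\qquad m_i=(m_{ic})_{c\ne y_i}.$$

### 4.2 PERM Losses

A permutation equivariant, relative margin-based (PERM) loss is given by a symmetric template $\psi:\mathbb R^{C-1}\to\mathbb R$ [8]. The total loss is $\mathcal L=\sum_i\psi(m_i)$. We use the following assumptions.

**(A1)** *The template is nonnegative and $C^1$, and all its partial derivatives are negative.*

**(A2)** *No geodesic contains all the prototypes.*

**(A3)** *The template is $C^2$, $\inf\psi=0$, and the coordinates are bounded below on each sublevel set of $\psi$. For some $K$ and all $m$ and $c$,*
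$$\bigl|\log\bigl(-e^{m_c}\partial_c\psi(m)\bigr)\bigr|\le K\textstyle\sum_{c'} e^{-m_{c'}}.$$

Assumption (A1) is weaker than the total regularity assumed in [1]. Both (A1) and (A3) hold for the three losses tested there: cross-entropy $\log(1+\sum_ce^{-m_c})$, the exponential loss $\sum_ce^{-m_c}$, and $\sum_c\log(1+e^{-m_c})$.

### 4.3 Gradient Flow

Define

$$q_{ic}=-\partial_c\psi(m_i),\qquad Q_i=\sum_{c\ne y_i}q_{ic},\qquad P_y=\sum_{i\in I_y}Q_i,\qquad G_y=\sum_{j\notin I_y}q_{jy},$$

and write $v_{ic}=v(x_i,w_c)$ and $\tilde v_{ic}=v(w_c,x_i)$. Let $\eta\ge0$ be the learning rate of the prototypes relative to that of the embeddings. The gradient flow of $\mathcal L$ is

$$\dot x_i=\sum_{c\ne y}q_{ic}v_{ic}-Q_iv_{iy}\quad(i\in I_y),\qquad
\dot w_y=\eta\Bigl(\sum_{j\notin I_y}q_{jy}\tilde v_{jy}-\sum_{i\in I_y}Q_i\tilde v_{iy}\Bigr).\tag{4}$$

For $\eta=0$ this is the flow of [1]. For $\eta=1$ it is gradient flow in the product metric. For $\eta>0$ we define the *class masses*

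$$M_y=N_y+1/\eta,\qquad M=\textstyle\sum_yM_y.$$

The loss is not differentiable where $x_i=w_c$. At such points we allow $v_{ic}=-\tilde v_{ic}$ to be any vector of norm at most one. A *solution* is a locally Lipschitz curve satisfying (4) almost everywhere. Local solutions exist for any upper semicontinuous differential inclusion with nonempty compact convex values [17, §7], and (4) is one. Our theorems apply to every solution, so uniqueness is not needed.

Differential relations below hold almost everywhere. Two Lipschitz curves have equal velocities at almost every time at which they coincide. Hence $\frac d{dt}d(x_i,w_c)=\langle v_{ic},\dot x_i\rangle+\langle\tilde v_{ic},\dot w_c\rangle$ also holds at coincidences, and

$$-\dot{\mathcal L}=\sum_i|\dot x_i|^2+\eta^{-1}\sum_y|\dot w_y|^2,\tag{5}$$

with the last term omitted if $\eta=0$. Since $\mathcal L\ge0$, solutions have finite length on bounded time intervals and extend to all $t\ge0$.

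## 5 Separated Configurations

**Definition 5.1 (Separation).** A *cap* is a set $\{k\in\mathbb R^n:|k|\le1,\ u\cdot k\ge a\}$ with $u\neq0$. A configuration is *separated* if there are pairwise disjoint caps $H_1,\dots,H_C$ such that $H_y$ contains the Klein coordinates of all members of class $y$.

These caps are hyperbolic half-spaces together with their ideal points. Disjoint caps remain disjoint when slightly enlarged, so separation is an open condition. It requires neither large radii nor correct classification.

For $u\in\mathbb R^n$, let $F_y(u,t)$ be the minimum of $u\cdot k$ over the members of class $y$ at time $t$.

**Lemma 5.2 (Minimum principle).** *Assume (A1) and $\eta>0$. Fix $y$, $u$ and $g>0$, and write $F=F_y(u,t)$. At almost every time at which $u\cdot k\le F-g$ for all members of the other classes,*

$$\dot F\ge\begin{cases}\dfrac{Q_ih_i}{h_y\sinh d_i}(u\cdot k_y-F)+\dfrac g2Q_ih_i^2&\text{if the minimum is attained at }x_i\ne w_y,\\[2ex] \dfrac{g}{2M_y}G_yh_y^2&\text{if it is attained at }w_y.\end{cases}\tag{6}$$

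**Proposition 5.3 (Invariance).** *Assume (A1) and $\eta>0$. If the caps $H_y$ separate a solution at one time, they separate it at all later times.*

*Proof sketch.* Attraction within the class and repulsion from the other classes both increase $u\cdot k$ at a minimizing member. Appendix B has the complete proofs. ∎

## 6 Radial and Angular Behavior

### 6.1 Fixed Prototypes

**Theorem 6.1 (Finite-time arrival).** *Assume (A1) and $\eta=0$, and let $i\in I_y$.*

**(a) No escape.** *Along every solution $d_i$ is nonincreasing. Hence $r(x_i(t))\le r(x_i(0))+2r(w_y)$ for all $t$.*

**(b) Arrival.** *Under (A2), $x_i$ reaches $w_y$ at a finite time $T$ and stays there. There are $\gamma,K>0$, depending only on $\mathbf W$ and $\psi$, such that*
$$\gamma(T-t)\le e^{2d_i(t)}-1\le K(T-t)\qquad(0\le t\le T).$$

*Proof sketch.* We have $\dot d_i=-\sum_cq_{ic}(1-\langle v_{ic},v_{iy}\rangle)$. Hyperbolic trigonometry and (A2) show that the sum has order $e^{-2d_i}$. Appendix C.1 has the complete proof. ∎

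By (a), no solution satisfies the infinite-time hypothesis of [1, Theorem 6.2(a)], since that hypothesis implies $r\to\infty$. The finite-interval statement there is unaffected. The simulations in [1] that display the slope $\frac12$ hold the direction fixed, so they do not conflict with this.

### 6.2 Radial Trichotomy

Our main result describes escape when the prototypes are trained.

**Theorem 6.2 (Radial trichotomy).** *Assume (A1), (A3) and $\eta>0$. For any solution the following are equivalent.*

*(i) The configuration is separated at some time.*

*(ii) There are distinct ideal points $\xi_1,\dots,\xi_C$ such that every member of class $y$ converges to $\xi_y$.*

*If they hold, then $\mathcal L(t)=\Theta(1/t)$ and each class has bounded hyperbolic diameter. For some $\delta>0$, each member of class $y$ is within distance $O(t^{-\delta})$ of the geodesic ray from $o$ to $\xi_y$.*

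*Moreover, let class $1$ be a largest class, and let $r_y(t)$ be the radius of any member of class $y$.*

**(a) No majority.** *If $M_1<M/2$, then for every $y$,*
$$r_y(t)=\tfrac12\log t+O(1).$$

**(b) Critical imbalance.** *If $M_1=M/2$ and $C\ge3$, then for $c\ne1$,*
$$r_1(t)=\tfrac12\log t-\tfrac12\log\log t+O(1),\qquad r_c(t)=\tfrac12\log t+\tfrac12\log\log t+O(1).$$

**(c) Majority.** *If $M_1>M/2$, or if $C=2$, then for $c\neq1$,*
$$r_1(t)=\Bigl(1-\frac{M_1}M\Bigr)\log t+O(1),\qquad r_c(t)=\frac{M_1}M\log t+O(1).$$

*Proof sketch.* We give each class its own clock $s_y$, for which $h_i\gtrsim s_y^{-1/2}$. The minimum principle shows that the class contracts to an ideal point at least at that rate. A maximum principle across classes then bounds the distances $d_i$, and this improves the contraction rate. As a result, the forces within a class cancel from its mean radius up to an integrable error. The mean radii satisfy a symmetric system, whose growth we determine. Appendix C.2 has the complete proof. ∎

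The condition in (a) is $\eta(2N_1-N)<C-2$. For example, take $\eta=1$ and class sizes $(N_1,1,1)$. Case (a) is $N_1\le2$ and case (b) is $N_1=3$. For $N_1=7$ the radii grow like $\frac13\log t$ and $\frac23\log t$.

**Corollary 6.3 (No preferred angles).** *Under the assumptions of Theorem 6.2, let $\xi_1^*,\dots,\xi_C^*$ be distinct ideal points and let $\varepsilon>0$. There is a nonempty open set of initial configurations from which every solution satisfies (ii) with $|\xi_y-\xi_y^*|\le\varepsilon$ for all $y$.*

*Proof.* Start the classes inside disjoint caps of diameter at most $\varepsilon$ around the $\xi_y^*$, and apply Proposition 5.3 and Theorem 6.2. ∎

In particular, the flow need not approach a regular simplex, even for balanced classes.

### 6.3 Arbitrary Initial Embeddings

When the prototypes move slowly, the flow produces separation by itself.

**Theorem 6.4 (Saturation with slow prototypes).** *Assume (A1), (A3) and $C\ge3$. Fix initial prototypes that either lie in pairwise disjoint caps or have affinely independent Klein coordinates. For every $\rho>0$ there is $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and all initial embeddings have radius at most $\rho$, then every solution becomes separated, and every embedding and prototype satisfies*
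$$r(t)=\tfrac12\log t+O(1).$$

*Proof sketch.* The embeddings reach their prototypes before these have moved appreciably. The prototypes then repel one another. In the second case the volume of their Klein simplex increases, and this forces them to converge to distinct ideal points. Appendix C.3 has the complete proof. ∎

## 7 Conclusions

With fixed finite prototypes the flow does not saturate at the boundary, and with noncollinear ones it terminates in finite time. With trained prototypes, separated classes escape along geodesic rays. Their limiting angles depend on the initialization, while their radial growth depends only on the class sizes and the learning-rate ratio.

## A Discussion and Limitations

**The hypotheses on the configuration.** Theorem 6.1(b) needs (A2). If the prototypes lie on one geodesic, every point of that geodesic beyond all of them is stationary.

For $\eta>0$, noncollinearity alone does not make every class escape. Take the exponential loss and one embedding per class, placed at its prototype. Put $\Phi_y=\sum_{c\ne y}e^{-d(w_y,w_c)}v(w_y,w_c)$. The admissible choice $Q_iv_{iy}=\frac{1-\eta}{1+\eta}\Phi_y$ gives a solution in which both members of class $y$ have velocity $\frac{2\eta}{1+\eta}\Phi_y$. With four classes at the vertices and center of an equilateral triangle, the central class never moves.

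**Limitations.** Like the theorems of [1], ours concern continuous time and free embeddings, with no shared encoder. Theorems 6.2 and 6.4 are proved for curvature $-1$ and the tail $e^{-m}$, and the proofs do not cover other softmax temperatures. We do not prove that almost every initialization becomes separated for arbitrary $\eta$.

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

Almost everywhere, the derivative of a minimum of finitely many Lipschitz functions equals the derivative of each function attaining it. If $x_i\neq w_y$ attains the minimum, applying (2) to each term of $\dot x_i$ gives the first line of (6).

Suppose that $w_y$ attains it, and let $S=\{i\in I_y:x_i=w_y\}$. Almost everywhere $\dot x_i=\dot w_y$ for $i\in S$. Add the corresponding equations in (4) and use $v_{iy}+\tilde v_{iy}=0$ for $i\in S$:

$$(\eta^{-1}+|S|)\,\dot w_y=\sum_{j\notin I_y}q_{jy}\tilde v_{jy}+\sum_{i\in S}\sum_{c\ne y}q_{ic}v_{ic}-\sum_{i\in I_y\setminus S}Q_i\tilde v_{iy}.\tag{7}$$

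By (2), every term on the right contributes nonnegatively to the derivative of $u\cdot k$. The first sum contributes at least $gG_yh_y^2/2$. Since $\eta^{-1}+|S|\le M_y$, the second line of (6) follows. ∎

### B.2 Proof of Proposition 5.3

Write $H_y=\{|k|\le1:u_y\cdot k\ge a_y\}$. The set of times at which every class lies in its cap is closed. At any such time, $u_y\cdot k<a_y\le F_y(u_y,t)$ for the members of the other classes. A positive gap persists on a short subsequent interval, on which each $F_y(u_y,\cdot)$ is nondecreasing by Lemma 5.2. So that interval also belongs to the set, and the claim follows. ∎

## C Proofs for Section 6

We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when also $b\lesssim a$. The positive constants $K,\gamma,\delta$ do not depend on time and may change from line to line.

### C.1 Proof of Theorem 6.1

When $d_i>0$, (4) gives

$$\dot d_i=\langle v_{iy},\dot x_i\rangle=-\sum_{c\ne y}q_{ic}\bigl(1-\langle v_{ic},v_{iy}\rangle\bigr)\le0.$$

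Also $\dot d_i=0$ almost everywhere on $\{d_i=0\}$. This and the triangle inequality prove (a).

For (b), let $\Delta=\max_cd(w_c,w_y)$. Then $|m_{ic}|\le\Delta$, so $q_{ic}\asymp1$. For each geodesic through $w_y$, consider the largest distance from a prototype to it. By (A2) and compactness, these distances have a minimum $\omega>0$.

So some $w_c$ is at distance at least $\omega$ from the geodesic through $x_i$ and $w_y$. The sine rule in a right triangle shows that the angle $\theta_c$ between $v_{ic}$ and $v_{iy}$ satisfies $\sinh d(x_i,w_c)\sin\theta_c\ge\sinh\omega$. Therefore

$$1-\cos\theta_c\ge\tfrac12\sin^2\theta_c\ge\frac{\sinh^2\omega}{2\sinh^2(d_i+\Delta)}\gtrsim e^{-2d_i}.$$

In the other direction, each factor $1-\langle v_{ic},v_{iy}\rangle$ is at most $2$. When $d_i\ge\Delta+1$, the cosine rule gives, for every $c\neq y$,

$$1-\cos\theta_c=\frac{\cosh d(w_c,w_y)-\cosh m_{ic}}{\sinh d_i\,\sinh d(x_i,w_c)}\lesssim e^{-2d_i}.$$

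Thus $-\frac d{dt}e^{2d_i}\asymp1$ while $d_i>0$, with constants depending only on $\Delta$, $\omega$ and $\psi$. Integration proves (b). ∎

### C.2 Proof of Theorem 6.2

If (ii) holds, small disjoint caps around the $\xi_y$ eventually contain the classes, which gives (i). Now assume (i). Shift time so that the caps $H_y=\{|k|\le1:u_y\cdot k\ge a_y\}$ separate the classes for all $t\ge0$. Constants may depend on the solution.

**Step 0: Preliminary estimates.** Members $p,p'$ of different classes have $|k-k'|\gtrsim1$. By (1) and (3),

$$e^{-d(p,p')}\asymp hh',\qquad 0\le1-\langle\nu,v(p,p')\rangle\lesssim h^2,\qquad |v(p,p')-\nu|\lesssim h.\tag{8}$$

Since $\mathcal L$ is nonincreasing, all margins are bounded below. So (A3) gives $q_{ic}\asymp e^{-m_{ic}}$ and $q_{ic}=e^{-m_{ic}}(1+O(Q_i))$. Integrating $\nabla\psi$ along $m_i+\lambda\mathbf 1$, $\lambda\ge0$, gives $\psi(m_i)\asymp Q_i$.

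For $c\ne y$ and $i\in I_y$, define

$$E_{yc}=\frac1{2\cosh d(w_y,w_c)}\asymp h_yh_c,\qquad E_y=\sum_{c\ne y}E_{yc},$$

$$\Gamma_i=e^{d_i}\frac{h_i}{h_y}\ge1,\qquad \chi_i=e^{-d_i}\frac{h_i}{h_y}\asymp\frac{h_i^2}{1-k_i\cdot k_y}.$$

By (1),
$$e^{-m_{ic}}=\Gamma_iE_{yc}\,\frac{1-k_y\cdot k_c}{1-k_i\cdot k_c}\,\bigl(1+e^{-2d(x_i,w_c)}\bigr).$$
Hence $q_{ic}=\kappa_{ic}\Gamma_iE_{yc}$ and $Q_i=\kappa_i\Gamma_iE_y$, where each of these factors $\kappa$ satisfies

$$\kappa\asymp1,\qquad|\kappa-1|\lesssim|k_i-k_y|+h_i^2+Q_i.\tag{9}$$

In particular $Q_i\gtrsim E_y$. Since every class has an embedding, also $G_y\gtrsim E_y$.

Define the *clock* of class $y$ by $s_y(0)=1$ and $\dot s_y=4E_y/h_y^2$. Then

$$\dot s_y\asymp\sum_{c\ne y}h_c/h_y,\qquad 4Q_i\chi_i=\kappa_ih_i^2\dot s_y.\tag{10}$$

By (3) and (4), $\frac d{dt}f(x_i)\le Q_i(1-\langle\nu,v_{iy}\rangle)\le2Q_i\chi_i$. Since $h^{-2}=e^{2f}$, we obtain

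$$\frac d{dt}h_i^{-2}\le\kappa_i\dot s_y,\qquad\text{and hence}\qquad h_i^2\gtrsim1/s_y.\tag{11}$$

**Step 1: Every clock diverges.** By (3), $1-\langle\nu,\tilde v_{ic}\rangle\le2/\Gamma_i$ for $i\in I_c$. Thus
$$\frac d{dt}f(w_c)\le\eta\Bigl(G_c-P_c+2\sum_{i\in I_c}Q_i/\Gamma_i\Bigr).$$
Sum over $c$ and use $\sum_cG_c=\sum_cP_c$. For every $y$,

$$\frac d{dt}\sum_cf(w_c)\lesssim\sum_{c\ne c'}h_ch_{c'}\lesssim\sum_{c\ne y}h_c\lesssim\dot s_y.$$

If $s_y$ were bounded, all prototypes would be bounded. Then (10) would give $\dot s_y\gtrsim1$, a contradiction.

**Step 2: Each class converges to an ideal point.** Fix $y$. Write $s=s_y$ and $F=F_y$, and let a prime on a function of time denote $d/ds$. Set

$$F_\infty(u)=\liminf_{t\to\infty}F(u,t),\qquad \sigma(u)=\max_{c\ne y}\max_{k\in H_c}u\cdot k,\qquad U=\{u:F_\infty(u)>\sigma(u)\}.$$

Both functions are 1-Lipschitz, so $U$ is open. It contains $u_y$.

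For each $u\in U$, Lemma 5.2 applies at large times with a fixed gap. Using (10) and $Q_i,G_y\gtrsim E_y$, its two cases become

$$F'\ge\frac{\kappa_ih_i^2}{2(1-e^{-2d_i})}(u\cdot k_y-F)+\gamma h_i^2h_y^2\qquad\text{and}\qquad F'\ge\gamma h_y^4.\tag{12}$$

In the second case $u\cdot k_y=F$. So $F(u,\cdot)$ eventually increases to $F_\infty(u)$, and (11) gives

$$\int^\infty\bigl(u\cdot k_y-F+h_y^4\bigr)\frac{ds}s<\infty.$$

Let $U_0\subset U$ be finite. Since $\int^\infty ds/s=\infty$, these nonnegative integrands tend to zero along a common sequence of times tending to infinity, for all $u\in U_0$. Along a subsequence $k_y$ converges to a unit vector $\xi\in H_y$, and $F_\infty(u)=u\cdot\xi$ on $U_0$. If we always include a fixed basis of $\mathbb R^n$ in $U_0$, then $\xi$ does not depend on $U_0$. Hence $F_\infty(u)=u\cdot\xi$ on $U$ and on its closure.

The inequality $u\cdot\xi>\sigma(u)$ holds at $u=u_y$. It also holds at $u=\xi$, because $\xi$ lies in no other cap. Since $\sigma$ is convex, it holds on the segment from $u_y$ to $\xi$. The intersection of $U$ with this segment is therefore nonempty, relatively open and closed. So $\xi\in U$ and $F_\infty(\xi)=1$, which means that every member of the class converges to $\xi_y:=\xi$. The caps are disjoint, so (ii) holds.

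**Step 3: The class contracts at rate $s^{-1/2}$.** Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $\xi^\perp$. Choose $\varepsilon_0>0$ so that all the vectors $u=\xi\pm\varepsilon_0e_l$ lie in $U$, and let $D$ be the average of $1-F(u,t)$ over these vectors. At large times each term of this average is nonnegative, because $F(u,t)$ increases to $1$. So $D$ is comparable to the largest term:

$$D\asymp\max\Bigl(1-\xi\cdot k+\varepsilon_0\max_l|e_l\cdot k|\Bigr)\asymp\max|k-\xi|.$$

Here and below, unlabelled maxima run over the members of the class. Fix $K_1$ such that $\max|k-\xi|^2\le K_1D^2$ at large times. Put

$$Z=1-F(\xi,t)=\tfrac12\max\bigl(|k-\xi|^2+h^2\bigr),\qquad \beta=\min_{i\in I_y}\frac{\kappa_i\,s\,h_i^2}{1-e^{-2d_i}}\in(0,\infty].$$

By (11), $\beta\gtrsim1$. The vectors $u$ have average $\xi$, and $1-\xi\cdot k_y\le Z$. Averaging (12) therefore gives

$$D'\le-\frac b{2s}(D-Z)\qquad\text{for every finite }b\in[0,\beta].\tag{13}$$

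Suppose that $Z\ge K_1D^2$. Then the member attaining $Z$ has $h^2\ge Z$. Also
$$\xi\cdot k_y-F(\xi,t)+h_y^2\ge Z-\tfrac12|k_y-\xi|^2\ge Z/2.$$
So both cases of (12), with $u=\xi$, give $Z'\le-\gamma Z^2$.

Let $Y=\max\{Z,K_1D^2\}$ and $b=\min\{\beta,1\}$. Using the last bound when $Y=Z$, and (13) otherwise, we get

$$\frac{d\log Y}{d\log s}\le-\min\{\gamma sY,\ b(1-K_1D)\}.\tag{14}$$

We have $sY\gtrsim1$ by (11), $b\gtrsim1$, and $D\to0$. Hence $Y\lesssim s^{-2\delta}$ for some $\delta>0$, and every member of the class has $|k-\xi|+h\lesssim s^{-\delta}$.

To improve the exponent, we show that

$$\int^\infty Q_i\,\frac{ds}s<\infty\qquad(i\in I_y).\tag{15}$$

When $\Gamma_i<2$, we have $Q_i\lesssim E_y\lesssim h_y\lesssim s^{-\delta}$. When $\Gamma_i\ge2$, we have $d_i>0$, and (3) gives
$$1-\langle\nu,v_{iy}\rangle=\frac{h_i(1-1/\Gamma_i)}{h_y\sinh d_i}\ge\chi_i .$$
Since $k_i\cdot k_y\to1$, we have $h_i^2=o(\chi_i)$. So $|\nu-v_{iy}|^2\ge\chi_i$ at large times. By (8), $\dot x_i=Q_i(\nu-v_{iy}+O(h_i))$. Thus, at large times with $\Gamma_i\ge2$,

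$$|\dot x_i|^2\gtrsim Q_i^2\chi_i,\qquad\langle\dot x_i,\nu-v_{iy}\rangle\gtrsim Q_i\chi_i.\tag{16}$$

By (10) and (11), $Q_i\chi_i\gtrsim\dot s/s$. At these times, therefore, $Q_i\dot s/s\lesssim|\dot x_i|^2$, which is integrable in $t$ by (5). This proves (15).

Let $\varepsilon=\max_{i\in I_y}|\kappa_i-1|$. By (9) and (15), $\varepsilon$ is integrable against $ds/s$. By Fubini's theorem, so is
$$\bar\varepsilon(s)=\frac1s\Bigl(\max_{i\in I_y}h_i^{-2}\big|_{t=0}+\int_1^s\varepsilon\Bigr).$$
Integrating (11) gives $h_i^{-2}\le s(1+\bar\varepsilon)$, so $b\ge1-\varepsilon-\bar\varepsilon$. Whenever $\gamma sY\ge1$, (14) now gives

$$\frac{d\log(sY)}{d\log s}\le\varepsilon+\bar\varepsilon+K_1D.$$

The right side is integrable against $ds/s$. Hence $Y\lesssim1/s$. Combining this with (1), (10) and (11), we obtain, for all $y$ and $i\in I_y$,

$$h_i^2\asymp\frac1{s_y},\qquad\chi_i\asymp1,\qquad\Gamma_i\asymp e^{2d_i}\asymp\frac1{s_yh_y^2},\qquad Q_i\asymp\frac{\dot s_y}{s_y}.\tag{17}$$

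Now (15) says that $\int^\infty Q_i^2\,dt<\infty$ for every $i$. Since $\mathcal L\asymp\sum_iQ_i$ is nonincreasing, $\mathcal L\to0$. By (9), all the factors $\kappa$ tend to $1$.

**Step 4: The class diameters are bounded.** Put $\Lambda_y=\sum_{i\in I_y}\Gamma_i$. By (17), $\Gamma_i\asymp\Lambda_y$ and $Q_i\asymp P_y$ for $i\in I_y$. Since $\kappa\to1$,

$$P_y=(1+o(1))\Lambda_y\sum_{c\ne y}E_{yc},\qquad G_y=(1+o(1))\sum_{c\ne y}\Lambda_cE_{yc}.$$

Consider a large time at which $\Lambda_y=\max_c\Lambda_c$, and suppose this maximum is so large that $\Gamma_i\ge2$ for all $i\in I_y$. Then $G_y\le(1+o(1))P_y$. Since $\log\Gamma_i=d_i-f(x_i)+f(w_y)$,

$$\frac d{dt}\log\Gamma_i=-\langle\dot x_i,\nu-v_{iy}\rangle+\langle\dot w_y,\nu+\tilde v_{iy}\rangle.$$

The first term is at most $-\gamma P_y$, by (16) and (17). For the second, (3) gives $|\tilde v_{jy}-\nu|^2\le4/\Gamma_j$ for $j\in I_y$, and (8) gives $|\tilde v_{jy}-\nu|\lesssim h_y$ for $j\notin I_y$. So the second term equals

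$$2\eta(G_y-P_y)|\nu|^2+O\bigl(P_y(h_y+\Lambda_y^{-1/2})\bigr)\le P_y\bigl(o(1)+K\Lambda_y^{-1/2}\bigr).$$

Thus, at large times, $\max_c\Lambda_c$ decreases whenever it exceeds a fixed constant. It is therefore bounded. By (17), all $d_i$ are bounded, and every member of class $y$ has $h^2\asymp1/s_y$.

**Step 5: Loss decay and alignment.** We now have
$$\mathcal L\asymp\sum_{y\ne c}(s_ys_c)^{-1/2},\qquad \frac{\dot s_y}{s_y}\asymp\sum_{c\ne y}(s_ys_c)^{-1/2}.$$
By (10), $\dot s_y\dot s_c\gtrsim1$ for $y\ne c$. The Cauchy–Schwarz inequality gives $s_ys_c\gtrsim t^2$, so $\mathcal L\lesssim1/t$. All speeds are $O(\mathcal L)$, so (5) gives $-\dot{\mathcal L}\lesssim\mathcal L^2$. Hence $\mathcal L\asymp1/t$ for $t\ge1$.

The class with the smallest clock has $\dot s_y/s_y\asymp\mathcal L$. It follows that $\min_ys_y\gtrsim t^{\delta}$.

Fix $y$ again. By (11) and $\kappa_i\to1$, we have $\liminf sh_i^2\ge1$. The $d_i$ are bounded, so $\liminf\beta>1$. We may therefore use a constant $b\in(1,2)$ in (13). Since $Z\lesssim1/s$, this gives $(s^{b/2}D)'\lesssim s^{b/2-2}$, which is integrable. So $D\lesssim s^{-b/2}$. After decreasing $\delta$, every member of class $y$ satisfies

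$$h\lesssim t^{-\delta},\qquad |k-\xi_y|/h\lesssim t^{-\delta}.\tag{18}$$

When $k\cdot\xi_y>0$, the hyperbolic sine of the distance to the ray from $o$ to $\xi_y$ is $|k-(k\cdot\xi_y)\xi_y|/h$. So (18) proves the alignment claim.

**Step 6: An equation for the mean radii.** Define

$$R_y=\frac1{M_y}\Bigl(\sum_{i\in I_y}f(x_i)+\frac{f(w_y)}\eta\Bigr),\qquad A_{yc}=A_{cy}=\sum_{i\in I_y}q_{ic}+\sum_{j\in I_c}q_{jy}.$$

By Step 4, $r_y=R_y+O(1)$. By (4), (8) and (18),

$$M_y\dot R_y=\sum_{c\ne y}A_{yc}-\sum_{i\in I_y}Q_i\bigl(\langle\nu,v_{iy}\rangle+\langle\nu,\tilde v_{iy}\rangle\bigr)+O(t^{-1-\delta}).$$

The bracket vanishes if $d_i=0$. Otherwise, by (3) and (1), it equals $z_i/\sinh d_i$, where

$$z_i=2\cosh d_i-\frac{h_i}{h_y}-\frac{h_y}{h_i}=\frac{|k_i-k_y|^2}{h_ih_y}.$$

We have $0\le z_i\le2\cosh d_i-2\le\sinh^2d_i$. So the bracket lies between $0$ and $\sqrt{z_i}$, and $\sqrt{z_i}\lesssim t^{-\delta}$ by (18). Since $Q_i\lesssim1/t$, all the error terms are integrable.

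After changing each $R_y$ by a bounded function, we therefore have, for $t\ge1$,

$$M_y\dot R_y=\sum_{c\ne y}A_{yc},\qquad A_{yc}\asymp e^{-R_y-R_c},\qquad R_y+R_c\ge\log t-K\quad(y\ne c).\tag{19}$$

The last inequality restates $\mathcal L\lesssim1/t$.

**Step 7: Solving (19).** Let $\tau=\log t\ge0$ and $\varsigma=(-1,1,\dots,1)$. In case (a), put $\alpha_y=\frac12$ and $J=0$. In cases (b) and (c), put

$$\alpha=M_1/M\ge\tfrac12,\qquad\alpha_1=1-\alpha,\qquad\alpha_c=\alpha\ \ (c>1),\qquad J=\frac1M\sum_y\varsigma_yM_yR_y.$$

In these two cases $M\dot J=2\sum_{1<c<c'}A_{cc'}\ge0$, so $J$ is bounded below.

Let $X_y=R_y-\alpha_y\tau-\varsigma_yJ$ and $V=\frac12\sum_yM_yX_y^2$. In cases (b) and (c) we have $\sum_y\varsigma_yM_y\alpha_y=0$, and hence $\sum_y\varsigma_yM_yX_y=0$. So in every case

$$\frac{dV}{d\tau}=\sum_{y<c}tA_{yc}(X_y+X_c)-\sum_yM_y\alpha_yX_y.$$

For $y\ne c$, we have $\alpha_y+\alpha_c\ge1$ and $\varsigma_y+\varsigma_c\ge0$. Thus $0<tA_{yc}\lesssim e^{-(X_y+X_c)}$. Since $xe^{-x}\le1$, the first sum is bounded above. We claim that

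$$\sum_yM_y\alpha_yX_y\ge\gamma|X|-K.\tag{20}$$

In case (a), (19) puts $X$ within bounded distance of the closed cone on which $X_y+X_c\ge0$ for all $y\ne c$. If a point of this cone has a negative coordinate $X_y$, all its other coordinates are at least $|X_y|$, so $\sum_cM_cX_c\ge(M-2M_y)|X_y|>0$. The functional $\sum_cM_cX_c$ is therefore positive at every nonzero point of the cone. Homogeneity and compactness give (20).

In cases (b) and (c), the left side of (20) equals $\alpha\sum_{c>1}M_c(X_1+X_c)$, and each $X_1+X_c$ is bounded below by (19). The map $X\mapsto(X_1+X_c)_{c>1}$ has kernel $\mathbb R\varsigma$, so it is injective on the hyperplane $\sum_y\varsigma_yM_yX_y=0$. This gives (20).

Consequently $dV/d\tau\le K-\gamma\sqrt V$. So $V$ is bounded, and

$$r_y=\alpha_y\log t+\varsigma_yJ+O(1).$$

This proves (a). If $C=2$, then $J$ is constant and (c) follows. In the remaining cases, substituting into the formula for $\dot J$ gives
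$$\frac d{d\tau}e^{2J}\asymp e^{(1-2\alpha)\tau}.$$
If $\alpha>\frac12$, then $J$ is bounded, which proves (c). If $\alpha=\frac12$, then $J=\frac12\log\tau+O(1)$, which proves (b). ∎

### C.3 Proof of Theorem 6.4

Let $\Omega$ be the open set of configurations of distinct, noncollinear prototypes. Suppose that $\mathbf W\in\Omega$ and all $d_i=0$ on some time interval. In the time variable $\theta=\eta t$, (7) becomes

$$(1+\eta N_y)\frac{dw_y}{d\theta}=\sum_{c\ne y}A_{yc}\,v(w_y,w_c).\tag{21}$$

Here $A_{yc}$ is as in Step 6, evaluated at $x_i=w_{y_i}$. The right side is a $C^1$ function of $\mathbf W\in\Omega$. The margins are nonnegative, so $A_{yc}\asymp e^{-d(w_y,w_c)}$ by (A3).

**The limiting equation reaches separation.** Let $\mathbf W^0(\theta)$ solve (21) with $\eta=0$ from the given prototypes. We claim that it stays in $\Omega$ up to a time $\Theta\ge0$ at which the prototypes lie in pairwise disjoint caps.

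If they lie in such caps initially, take $\Theta=0$. A cap that meets a chord contains one of its endpoints, so three disjoint caps cannot meet the same chord. Hence the initial configuration belongs to $\Omega$.

Suppose instead that the $k_y$ are affinely independent. By (2),

$$\frac{dk_y}{d\theta}=\sum_{c\ne y}g_{yc}(k_y-k_c),\qquad g_{yc}\ge\tfrac12A_{yc}h_y^2.$$

Let $\mathcal V$ be the Euclidean $(C-1)$-dimensional volume of their simplex. Moving $k_y$ with velocity $k_y-k_c$ increases the logarithm of its distance to the affine hull of the opposite face at unit rate. Thus
$$\frac d{d\theta}\log\mathcal V=\sum_{y\ne c}g_{yc}.$$
The volume increases and the hyperbolic speeds are bounded, so the solution stays in $\Omega$ for all $\theta\ge0$. Since $\mathcal V$ is bounded, each $g_{yc}$ is integrable. The $k_y$ therefore converge to the vertices of a nondegenerate simplex. In particular, (1) gives $A_{yc}\asymp h_yh_c$.

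Suppose some $h_y$ has a positive limit. Then $g_{yc}\gtrsim h_c$, so $h_c$ is integrable for every $c\ne y$. All $A_{cc'}$ are then integrable, and all prototypes travel a finite hyperbolic length. This gives $h_c\gtrsim1$, contradicting the integrability of $h_c$. So the limits are distinct ideal points, and the claim follows.

**Small positive $\eta$.** Let $\mathcal K\subset\Omega$ be a compact neighborhood of $\mathbf W^0([0,\Theta])$, and let $\bar d=\rho+\max_yr(w_y(0))+1$. Consider any solution of (4), for as long as $\mathbf W(t)\in\mathcal K$. The margins are bounded, so $|\dot w_y|\le K\eta$. The estimate of Appendix C.1 gives

$$\dot d_i\le-\gamma e^{-2d_i}+K\eta\qquad\text{when }d_i>0.$$

These constants are uniform on $\mathcal K$ and do not depend on $\eta$ or on the embeddings.

For small $\eta$, the right side is at most $-\frac\gamma2e^{-2\bar d}$ whenever $0<d_i\le\bar d$. Initially $d_i<\bar d$. So all $d_i$ vanish by the time $T_0=2\bar d\,e^{2\bar d}/\gamma$, and they remain zero while $\mathbf W\in\mathcal K$. Up to time $T_0$ the prototypes move by $O(\eta)$, so they do not leave $\mathcal K$.

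From time $T_0$ on, the prototypes solve (21). By continuous dependence on the initial value and the parameter, for small $\eta$ they stay in $\mathcal K$ up to time $T_0+\Theta/\eta$, and their position at that time tends to $\mathbf W^0(\Theta)$ as $\eta\to0$. This convergence is uniform over the solutions considered. Separation is an open condition, so the configuration is then separated.

Finally, require $\eta_0<1/N$. Then $\eta(2N_1-N)<1\le C-2$, and Theorem 6.2(a) applies. ∎
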